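# How Much Instability Can a Mixture of Controllers Absorb?

Claude

*Autonomous unpublished manuscript*

## Abstract

In improper reinforcement learning, a base controller is drawn independently in every round. Zaki, Mohan, Gopalan and Mannor observed that such a mixture can balance a cartpole when every base controller fails. They left open how far a mixture can outperform its components. We answer this question for the stabilization of linear plants.

Suppose the plant has $m$ inputs and every base controller has closed-loop spectral radius at least $r$. The $q$-th moment can be stabilized on some such instance exactly when $r^q$ is below a threshold $G(m,q)$. We prove that
$$G(m,q)=\binom{m+\lceil q/2\rceil}{m}^{\Theta(1)}\qquad\text{for all } m\ge1,\ q>0,$$
with no restriction on the number of states or controllers. For a single input and $r=e^{\delta}$, the largest stabilizable moment order is $(1+o(1))\,\delta^{-1}\ln(1/\delta)$ as $\delta\to0$. For quadratic cost we obtain two exact constants. Mixing absorbs half a bit of closed-loop entropy per input, and for two controllers on a cartpole the threshold on $r^2$ is the golden ratio.

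## 1. Introduction

When several imperfect controllers are available, a simple way to combine them is to pick one at random in each round. Zaki et al. (2022) give algorithms for learning the probabilities. One of their main findings is experimental: the learnt mixture can stabilize a system that no base controller stabilizes. In their closing comments they note that they have no theory for the size of this improvement.

This question limits every algorithm for their problem, since a learner restricted to mixtures cannot beat the best mixture. We study it in the setting of their cartpole example, a linear plant with a menu of linear feedback gains.

**Overview of the approach.** Almost-sure stability places no limit on how unstable the base controllers can be (Section 2.1). We therefore ask which moments of the state a mixture can stabilize. All closed loops of one plant agree modulo the range of the input matrix. This constraint alone gives bounds that are independent of the state dimension.

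**Our Contributions.**

- We determine the largest possible improvement from mixing for every number of inputs and every moment order, up to absolute constants in the exponent (Theorem 4.1).
- For a single input we determine it up to logarithmic factors (Theorem 5.1). This gives the exact asymptotics of the best attainable moment order (Corollary 5.2).
- For quadratic cost we prove two sharp thresholds (Theorem 6.1). One covers the two-controller, single-input configuration in the experiment of Zaki et al.

**Related Work (brief).**

**Mixtures of controllers.** Banijamali et al. (2019) show that optimizing a mixture in a finite MDP is NP-hard. Altschuler and Parrilo (2019) prove hardness of finding a stabilizing distribution over given matrices. Our limits hold regardless of computation or data.

**Moment growth of random products.** The growth rate we study is known as the $q$-radius (see Protasov, 1997). The closest earlier result known to us is Proposition 3.1 of Morris (2016). For $d\times d$ matrices, it implies that the improvement defined in Section 3 is at most $\max\{d^2,d^{1+q}\}$. We remove the dependence on $d$, replace exponential growth in $q$ by polynomial growth, and give matching constructions.

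Ogura, Preciado and Jungers (2016) bound the $q$-radius from below by spectral radii of weighted averages of the matrices. Our single-input proof also uses a weighted average. Its new step is to show that good weights always exist.

**Polynomial approximation of norms.** Binomial coefficients in the *state* dimension occur in Barvinok (2002) and in the joint spectral radius bounds of Parrilo and Jadbabaie (2008). Lemma A.1 combines their lifting with the design argument of Kiefer and Wolfowitz (1960).

**Control over noisy channels.** The upper bounds in Theorem 6.1 adapt the mean-square small-gain and entropy arguments used for fading and power-limited channels (Elia, 2005; Braslavsky et al., 2007). Those works constrain the open-loop plant, whereas we constrain the closed loops being mixed.

## 2. Motivating Examples

Both examples work on any controllable single-input plant of dimension $d\ge2$, such as a linearized cartpole. In controller canonical coordinates the state is $(y_t,\dots,y_{t-d+1})$. Choosing a gain amounts to choosing an arbitrary linear recurrence of order at most $d$ for $y$.

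### 2.1 Almost-Sure Stability from Arbitrarily Unstable Controllers

Fix $r>1$ and mix the following controllers with equal probabilities:
$$K_1:\ y_{t+1}=ry_t,\qquad K_2:\ y_{t+1}=ry_t-r^2y_{t-1}.$$
Both have spectral radius $r$. Follow the pair $(y_t/r^t,\ y_{t-1}/r^{t-1})$ up to sign.

- $K_2$ cycles through $(1,1)\to(0,1)\to(1,0)\to(1,1)$.
- $K_1$ sends $(1,1)$ and $(1,0)$ to $(1,1)$, and sends $(0,1)$ to zero.

This is a killed Markov chain on three states. Its Perron root $s_0$ solves $s_0^3=s_0^2/2+1/4$, so $s_0<0.85$. By linearity, every initial state reaches zero almost surely, however large $r$ is. But the $q$-th moment is of order $(s_0r^q)^t$, which diverges unless $q=O(1/\ln r)$. Corollary 5.2 shows that this price is unavoidable.

### 2.2 Finite Quadratic Cost from Two Unstable Controllers

Let $r>1$ and $c=r-r^{-3}$. The two controllers
$$y_{t+1}=\pm c\,y_t+r^{-2}y_{t-1}$$
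have characteristic roots $\pm r$ and $\mp r^{-3}$. Under equal probabilities,
$$\mathbb E y_{t+1}^2=c^2\,\mathbb E y_t^2+r^{-4}\,\mathbb E y_{t-1}^2 .$$
The second moment decays exactly when $c^2+r^{-4}<1$, that is, when $r^2<(1+\sqrt5)/2$. Theorem 6.1 shows that no pair of controllers on any single-input plant does better.

## 3. Problem Statement and Notation

A plant is $x_{t+1}=Ax_t+Bu_t$, with $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d\times m}$. Real gains $K_1,\dots,K_M$ give closed loops $A_i=A-BK_i$. We write $\rho$ for the spectral radius and put
$$r=\min_i\rho(A_i).$$

**Mixtures.** A probability vector $\pi$ generates i.i.d. indices $i_1,i_2,\dots$ and products $P_n=A_{i_n}\cdots A_{i_1}$. For $q>0$ let
$$\rho_q(\pi)=\lim_{n\to\infty}\big(\mathbb E\|P_n\|^q\big)^{1/(qn)} .$$
The limit exists by submultiplicativity and is nondecreasing in $q$. The mixture is *$q$-stable* if $\rho_q(\pi)<1$.

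By the Borel–Cantelli lemma, $q$-stability implies the exponential almost-sure stability used by Zaki et al. A mixture is $2$-stable exactly when a positive definite quadratic cost is finite from every initial state.

**The Mixing Gain.** Define
$$G(m,q)=\sup\big(r/\rho_q(\pi)\big)^q .$$
The supremum is over all $d$ and $M$, all $m$-input plants, all menus with $r>0$, and all $\pi$. Scaling $A$ and the $K_i$ scales $r$ and $\rho_q$ equally. Hence some $m$-input instance with $r\ge r_0$ has a $q$-stable mixture if and only if $r_0^q<G(m,q)$.

**Comparison to the counting bound.** Let $\nu$ be a probability vector with $\nu\le\Lambda\pi$ entrywise. Then
$$\rho_q(\nu)^q\le\Lambda\,\rho_q(\pi)^q,\qquad\text{and}\qquad \rho\Big(\sum_i\nu_iA_i\Big)\le\rho_q(\nu)\ \text{ if } q\ge1. \tag{1}$$
The first inequality compares probabilities of index sequences, and the second is Jensen's inequality. Taking $\nu$ to be a point mass gives $(r/\rho_q)^q\le M$. So $G(m,q)$ acts as an effective number of controllers.

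Throughout, $c$ and $C$ are positive absolute constants, and $c_m,C_m$ depend only on $m$. The imaginary unit is $\mathbf i$. We set
$$k=\lceil q/2\rceil,\qquad D=\binom{m+k}{k},\qquad D_0=\binom{m+k-1}{k}.$$

## 4. The Gain from Mixing

**Theorem 4.1 (Mixing gain).** *For all $m\ge1$ and $q>0$,*
$$D^{c}\le G(m,q)\le D^{C}.$$
*More precisely:*

**(a)** *For every $q$, $G(m,q)\ge\max\{m,1.17\}$. Also $G(m,q)\le2m+1$ for $q\le1$, and $G(m,q)\le9m$ for $q\le2$.*

**(b)** *For $2\le q\le m$, $\ \sqrt{m/(2q)}\le G(m,q)^{1/q}\le13\sqrt{m/q}$.*

**(c)** *For $q\ge2$, $\ c_mq^{m-2}\le G(m,q)\le10^4m^2q^6D_0\le C_mq^{m+5}$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Remark 4.2 (Heavy tails).** Add i.i.d. standard Gaussian noise $\xi_n$ to an exponentially almost surely stable mixture. The stationary state is $x_\infty=\sum_{n\ge0}R_n\xi_n$, where $R_n=A_{i_1}\cdots A_{i_n}$. As in Kesten (1973), its moments are governed by $\rho_q$: we have $\mathbb E|x_\infty|^q<\infty$ if and only if $\rho_q<1$.

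Sufficiency follows from the triangle inequality. For necessity, condition on the indices. Then $x_\infty$ is Gaussian with covariance $\sum_nR_nR_n^\top$, so a finite moment gives $\mathbb E\sup_n\|R_n\|^q<\infty$. Dominated convergence gives $\mathbb E\|R_n\|^q\to0$, and hence $\rho_q<1$.

Thus the stationary $q$-th moment is infinite whenever $r^q\ge G(m,q)$.

**Technical Challenges.** **(1)** Stability controls the average expansion of each fixed vector, while each controller is unstable along its own eigenvector. Exchanging the average and the maximum over the whole state space costs a power of $d$. We arrange to make this exchange only on subspaces of dimension $m$. **(2)** For $q<1$ the averaged closed loop may be unstable. We therefore expand eigenvectors along a random product.

## 5. Single-Input Plants

**Theorem 5.1.** *For $q\ge2$, $\ c\,q/(\ln q)^{13}\le G(1,q)\le Cq$.*

Let $q^*(r)=\sup\{q:r^q<G(1,q)\}$. This is the best moment order attainable on any single-input plant by mixing controllers of spectral radius at least $r$.

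**Corollary 5.2.** *As $\delta\downarrow0$,*
$$q^*(e^\delta)=\frac{\ln(1/\delta)+O(\ln\ln(1/\delta))}{\delta}.$$
*For $r\ge3$, $\ 0.15/\ln r\le q^*(r)\le\ln3/\ln r$.*

The lower bound in Theorem 5.1 uses a bank of oscillators that share one input. The upper bound rests on the following lemma, whose constant depends neither on the degrees nor on the number of polynomials.

**Lemma 5.3 (Root-preserving reweighting).** *Let $0<\eta\le1/2$. Let $p_1,\dots,p_M$ be complex polynomials, each with a zero in $|w|\le1-\eta$. For every probability vector $\pi$ there is a probability vector $\nu\le(C/\eta)\pi$ such that $\sum_i\nu_ip_i$ has a zero in $|w|<1$.*

The proofs are in Appendix C.

## 6. Exact Limits for Quadratic Cost

The entropy of a matrix, in bits per step, is $h(A)=\sum_\lambda\log_2\max\{1,|\lambda|\}$. The sum is over eigenvalues with multiplicity.

**Theorem 6.1.** *Let $\pi$ be a $2$-stable mixture on an $m$-input plant.*

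**(a)** *$\sum_i\pi_i\rho(A_i)^2<m+1$. Hence $m\le G(m,2)\le m+1$.*

**(b)** *$\sum_i\pi_ih(A_i)<m/2$. This is sharp: for every $m$ and $\varepsilon>0$, there is a $2$-stable mixture in which every controller has $h(A_i)\ge m/2-\varepsilon$.*

**(c)** *If $m=1$ and $M=2$, then $r^2<(1+\sqrt5)/2$. This is sharp on every controllable single-input plant with $d\ge2$.*

The proof is in Appendix D.

**Remark 6.2 (Slower switching).** Zaki et al. suggest holding each drawn controller for several rounds. With holding time $\tau$, the matrices $A_i^\tau$ agree modulo the range of $[B,AB,\dots,A^{\tau-1}B]$. Part (a) then shows that finite quadratic cost requires $r^{2\tau}<m\tau+1$.

## A. Proofs of the Upper Bounds in Theorem 4.1

By scaling, it suffices to bound $r^q$ when $\rho_q(\pi)<1$. We may assume $r>1$. On $\mathbb C^d$ define the Lyapunov function (compare Morris, 2016, Lemma 3.3)
$$V(x)=\sum_{n\ge0}\mathbb E\sum_{l=1}^d|(P_nx)_l|^q .$$
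It is finite, continuous and positive off the origin.

Put $p=\min\{q,1\}$, $s=q/p\ge1$ and $[x]=V(x)^{1/s}$. Then $[\cdot]$ is subadditive and $[\lambda x]=|\lambda|^p[x]$. For $i\sim\pi$, shifting the series gives
$$\mathbb E[A_ix]^s\le[x]^s. \tag{2}$$
For a subspace $E$ and a linear map $T$, let $[T]_E=\max_{0\ne x\in E}[Tx]/[x]$. Let $U$ be the complex span of the columns of $B$. Every difference $A_i-A_j$ has range in $U$.

**Lemma A.1.** *Let $\dim E\le m$. Suppose a random linear map $T$ satisfies $\mathbb E[Tx]^s\le\beta[x]^s$ for all $x\in E$. Then $\mathbb E[T]_E^s\le\beta D_0$.*

*Proof.* Let $\Sigma=\{x\in E:V(x)=1\}$. Let $\Phi(x)\in\mathbb C^n$ list the monomials of degree $k$ in coordinates on $E$, so $n\le D_0$.

Choose a probability measure $\sigma$ on the compact set $\Sigma$ that maximizes $\det W$, where $W=\int\Phi\Phi^*d\sigma$. The maximum is positive because $\Phi(\Sigma)$ spans $\mathbb C^n$. Differentiating $\ln\det W$ towards a point mass gives $\Phi(x)^*W^{-1}\Phi(x)\le n$ on $\Sigma$. By Cauchy–Schwarz, every form $f$ of degree $k$ satisfies $\max_\Sigma|f|^2\le n\int|f|^2d\sigma$.

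Take $f=\varphi^k$ with $\varphi$ linear. Since $q\le2k$,
$$\max_\Sigma|\varphi|^{2k}\le n\max_\Sigma|\varphi|^{2k-q}\int|\varphi|^qd\sigma .$$
Thus $\max_\Sigma|\varphi|^q\le n\int|\varphi|^qd\sigma$. The function $V(Tx)$ is a nonnegative combination of functions $|\varphi(x)|^q$. Hence $[T]_E^s\le n\int V(Tx)\,d\sigma(x)$, and we take expectations. ∎

**Proposition A.2.** *We have $r^p\le1+2D_0^{1/s}$.*

*Proof.* Fix $i$ and an eigenvector $A_ix=\lambda x$ with $|\lambda|\ge r$. Write $\Delta_j=A_i-A_j$. Let $j_0,j_1,\dots$ be i.i.d. with law $\pi$, and put $R_t=A_{j_1}\cdots A_{j_t}$. Iterating the identity $x=\lambda^{-1}\Delta_jx+\lambda^{-1}A_jx$ gives
$$x=\sum_{t=0}^{n-1}\lambda^{-t-1}R_t\Delta_{j_{t+1}}x+\lambda^{-n}R_nx .$$
Apply $\Delta_{j_0}$. Since $\Delta_{j_{t+1}}x\in U$,
$$[\Delta_{j_0}x]\le\sum_{t=0}^{n-1}r^{-p(t+1)}[\Delta_{j_0}R_t]_U\,[\Delta_{j_{t+1}}x]+r^{-pn}[\Delta_{j_0}R_nx].$$

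Let $S=(\mathbb E[\Delta_{j_0}x]^s)^{1/s}$. If $S=0$, then $A_{j_0}x=\lambda x$ almost surely, contradicting (2). So $S>0$.

Take $L^s$ norms in the last display. The remainder tends to zero by (2). The index $j_{t+1}$ is independent of $j_0,\dots,j_t$, so each term contains a factor $S$. Dividing by $S$ gives
$$1\le\sum_{t\ge0}r^{-p(t+1)}\big(\mathbb E_j[(A_i-A_{j_0})R_t]_U^s\big)^{1/s}.$$

Now take the $L^s$ norm over an independent $i\sim\pi$. By (2) and Minkowski's inequality, $\mathbb E[(A_i-A_{j_0})R_tu]^s\le2^s[u]^s$ for every $u$. Lemma A.1 yields $1\le2D_0^{1/s}/(r^p-1)$. ∎

**Part (a).** For $q\le2$ we have $D_0=m$. Proposition A.2 gives $r^q\le2m+1$ when $q\le1$. It gives $r^q\le3^qm\le9m$ when $1\le q\le2$.

**Part (b).** Let $j=\lfloor q/2\rfloor$, so $q/4\le j\le m/2$. A $q$-stable mixture is $2j$-stable. Proposition A.2 at order $2j$ gives
$$r\le3\binom{m+j-1}{j}^{1/(2j)}\le3\sqrt{e(m+j)/j}\le13\sqrt{m/q}.$$

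**Part (c).** Now $q\ge2$, so $[\cdot]$ is a norm. We may assume $r^q\ge e^2$, which gives $1-1/r\ge1/q$. Let $\bar A=\sum_i\pi_iA_i$ and $N_i=A_i-\bar A$. By (2), $[\bar Ax]\le[x]$. For $|w|\le1/r$ put
$$R(w)=(I-w\bar A)^{-1},\qquad H_i(w)=wN_iR(w)=\sum_{t\ge0}w^{t+1}N_i\bar A^t .$$
With respect to $[\cdot]_U$, the map $H_i$ is Lipschitz with constant
$$L_i=\sum_{t\ge0}(t+1)r^{-t}[N_i\bar A^t]_U .$$
We have $\mathbb E[N_i\bar A^tu]^q\le 2^q[u]^q$ and $D_0^{1/q}\le m$. Lemma A.1 therefore gives $\mathbb EL_i\le2mq^2$. So $L_i\le L:=4mq^2$ with probability at least $1/2$.

Let $\mathcal N$ be a net of mesh $1/(4qL)$ in the disc $|w|\le1/r$, with $|\mathcal N|\le9(4qL)^2$.

Fix $i$ with $L_i\le L$. Choose $x_i\ne0$ and $|w_i|\le1/r$ with $w_iA_ix_i=x_i$. The vector
$$u_i=(I-w_i\bar A)x_i=w_iN_ix_i$$
is nonzero, lies in $U$, and satisfies $H_i(w_i)u_i=u_i$. Let $w\in\mathcal N$ be nearest to $w_i$, and put $y=R(w)u_i$. Then $[u_i]\le2[y]$ and
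$$wA_iy=y+\big(H_i(w)-H_i(w_i)\big)u_i .$$
It follows that $[A_iy]\ge r(1-\frac1{2q})[y]$. Hence $[A_i]^q_{R(w)U}\ge r^q/2$.

The subspaces $R(w)U$, for $w\in\mathcal N$, are fixed and have dimension at most $m$. By Lemma A.1,
$$\frac{r^q}{4}\le\sum_{w\in\mathcal N}\mathbb E[A_i]^q_{R(w)U}\le2304\,m^2q^6D_0 .$$
This proves the upper bound in (c).

Finally, $D\ge\max\{2,m,q/2,D_0\}$. So (a) and (c) imply $G(m,q)\le D^C$. ∎

## B. Proofs of the Lower Bounds in Theorem 4.1

If $\mathbb E\|A_ix\|^q\le\beta\|x\|^q$ for all $x$ in some norm, then $\rho_q^q\le\beta$. We may check this for a compactly supported law on closed loops. Replacing that law by a fine finite approximation on its support changes $\beta$ arbitrarily little.

**Part (a).** Section 2.1 gives $G\ge1/s_0>1.17$. With $A=0$ and $B=I_m$, every matrix is a closed loop. The uniform mixture of the $m$ coordinate projections has $r=1$ and $\mathbb E\|P_n\|^q=m^{1-n}$. So $G\ge m$.

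**Part (b).** Use the closed loops $uu^\top$, with $u$ uniform on the unit sphere of $\mathbb R^m$. They have $r=1$, so $G\ge1/\mathbb E|u_1|^q$. The even moments are
$$\mathbb Eu_1^{2j}=\prod_{l=0}^{j-1}\frac{1+2l}{m+2l}. \tag{3}$$
Taking $j=k$ gives $(\mathbb E|u_1|^q)^{1/q}\le\sqrt{2k/m}\le\sqrt{2q/m}$.

**Part (c).** We may assume $m\ge3$. For a uniformly random orthonormal pair $a,b\in\mathbb R^m$, let $J=ba^\top-ab^\top$ and $P=aa^\top+bb^\top=-J^2$. Consider the closed loops
$$(x,y)\mapsto\big(\tfrac12(Jx-Py),\ x\big)\qquad\text{on }\mathbb R^m\times\mathbb R^m .$$
They differ only in the first $m$ coordinates, so they belong to one $m$-input plant. Each has the periodic orbit $(J^{t+1}a,J^ta)$, so $r\ge1$.

One step decreases the squared norm $|x|^2+\frac12|y|^2$ by
$$\ell=\tfrac12|x-Px|^2+\tfrac12|y-Py|^2+\tfrac14|Jx+Py|^2 .$$
Fix a state of norm one, and suppose $\ell\le t$ for a small $t$. Then $Px=x+O(\sqrt t)$, $Jx=-y+O(\sqrt t)$ and $|x|\ge1/2$. The vectors $Px$ and $Jx$ are orthogonal, have equal length, and span the range of $P$. Therefore
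$$P=(xx^\top+yy^\top)/|x|^2+O(\sqrt t).$$
The Grassmannian of planes has dimension $2(m-2)$, so $\mathbb P(\ell\le t)\le C_mt^{m-2}$ for all $t>0$. Integrating gives
$$\mathbb E(1-\ell)^{q/2}\le\mathbb Ee^{-q\ell/2}\le C_mq^{2-m}.$$

**The bound $G\ge D^c$.** For $m=1$ we have $D=k+1$, and the bound follows from (a) and Theorem 5.1. For $m\ge2$ and $q\le2$ we have $D=m+1$, and it follows from (a).

Otherwise let $j=\lfloor q/2\rfloor\ge1$. By (3) and the inequality $(1+x/2)^2\ge1+x$,
$$G\ge\prod_{l=0}^{j-1}\Big(1+\frac{m-1}{1+2l}\Big)\ge\binom{m-1+j}{j}^{1/2}.$$
The formula $\binom{a+b}{b}=\prod_{l=1}^b(1+a/l)$ shows that doubling $a$ at most squares this coefficient. By symmetry, so does doubling $b$. Since $m\le2(m-1)$ and $k\le2j$, we get $G\ge D^{1/8}$. ∎

## C. Proofs for Single-Input Plants

### C.1 Proof of Lemma 5.3

Cover $\{|w|\le1-\eta\}$ by $n$ discs of the form $|w-w_0|\le(1-|w_0|)/70$, with $|w_0|<1$. The annulus $2^{-j-1}\le1-|w|\le2^{-j}$ needs $O(2^j)$ of them, so $n=O(1/\eta)$.

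One of these discs contains a zero $w_i$ of $p_i$ for every $i$ in a set $S$ with $\pi(S)\ge1/n$. Let $w_0$ be its centre and put $\ell=1-|w_0|$.

Call a probability vector $\nu$ *admissible* if $\nu\le3n\pi$, and write $p_\nu=\sum_i\nu_ip_i$. Suppose that no admissible $p_\nu$ vanishes in the open unit disc. Then the functions $f_i=p_i/p_\pi$ are analytic there.

*Step 1: a derivative bound for averages.* For admissible $\nu$, the function $f_\nu=p_\nu/p_\pi$ omits $(-\infty,0]$. Indeed, $f_\nu(w)=-t\le0$ would give a zero for the admissible vector $(\nu+t\pi)/(1+t)$.

Hence $g=\sqrt{f_\nu}$ has positive real part. The Schwarz–Pick lemma gives $|g'|\le2\operatorname{Re}g/(1-|w|^2)$, and so
$$|f_\nu'(w)|\le\frac{4|f_\nu(w)|}{1-|w|}. \tag{4}$$

*Step 2: moving absolute values inside the average.* Let $F(w)=\sum_{i\in S}\pi_i|f_i(w)|$. For any $\chi:S\to[-1,1]$, the two probability vectors proportional to $(2\pm\chi_i)\pi_i\mathbf 1_S(i)$ are admissible. Apply (4) to both, multiply back by the normalizing constants, and take half the difference:
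$$\Big|\sum_{i\in S}\chi_i\pi_if_i'(w)\Big|\le\frac{8F(w)}{1-|w|}.$$
Choose $\chi_i$ to be the sign of $\operatorname{Re}f_i'(w)$, and then the sign of $\operatorname{Im}f_i'(w)$. Adding the two bounds gives
$$\sum_{i\in S}\pi_i|f_i'(w)|\le\frac{16F(w)}{1-|w|}.$$
On the disc $|w-w_0|\le\ell/17$ the right side is at most $17F(w)/\ell$. Grönwall's inequality along radii gives $F(w)\le eF(w_0)$ on that disc.

*Step 3: using the zeros.* For $i\in S$, Cauchy's formula gives
$$|f_i(w_0)|=|f_i(w_0)-f_i(w_i)|\le\frac{\ell/70}{\ell/17-\ell/70}\ \operatorname*{avg}_{|w-w_0|=\ell/17}|f_i(w)| .$$
Summing with weights $\pi_i$ yields $F(w_0)\le\frac{17e}{53}F(w_0)$. Since $17e<53$, we get $F(w_0)=0$. Then $p_\nu(w_0)=0$ for the admissible vector $\nu=\pi(\cdot\mid S)$, a contradiction. ∎

### C.2 The Upper Bound in Theorem 5.1

Put $\eta=1/(2q)$, $R=(1-\eta)r$ and $p_i(w)=\det(I-wA_i/R)$. Each $p_i$ has a zero in $|w|\le1-\eta$.

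Since $B$ is a single column, $p_i$ is an affine function of $K_i$. Thus $\sum_i\nu_ip_i(w)=\det(I-w\sum_i\nu_iA_i/R)$. Lemma 5.3 gives $\nu\le Cq\pi$ with $\rho(\sum_i\nu_iA_i)>R$. By (1),
$$r^q/2\le R^q\le Cq\,\rho_q(\pi)^q. \qquad∎$$

### C.3 The Lower Bound in Theorem 5.1

Since $G\ge1$, we may assume that $q$ is large. Set
$$T=\lceil\ln q\rceil,\quad\kappa=T^4/q,\quad a=1-\kappa,\quad\beta=a^{-1}-a,\quad M=\lfloor q/T^{13}\rfloor .$$
Let $\theta_j=\pi/T+j\kappa T^4$ for $1\le j\le M$. Then $\beta=2\kappa+O(\kappa^2)$ and $|\theta_j-\pi/T|\le T^{-5}$.

The plant has state $z\in\mathbb C^M\cong\mathbb R^{2M}$ and one real input $u$:
$$z_j\mapsto ae^{\mathbf i\theta_j}z_j+u\qquad(1\le j\le M).$$
Controller $j$ plays $u=\beta\operatorname{Re}(e^{\mathbf i\theta_j}z_j)$. Under it, $z_j$ evolves autonomously by a rotation followed by $\operatorname{diag}(a^{-1},a)$. This map has determinant one, so $r\ge1$. We show that the uniform mixture has $\rho_q^q\le C/M$.

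*Step 1: a convenient norm.* For a real sequence $x\in\ell^2$, put
$$(Lx)_j=\sum_{n\ge0}a^{n/2}e^{\mathbf in\theta_j}x_n .$$
The $\theta_j$ are distinct points of $(0,\pi)$. So the sequences $\cos n\theta_j$ and $\sin n\theta_j$ are linearly independent, and $L$ maps onto $\mathbb C^M$.

The plant lifts through $L$ to $x\mapsto(u,\sqrt a\,x_0,\sqrt a\,x_1,\dots)$. The new squared norm is $a\|x\|^2+u^2$. Let $\tilde P_T$ be the lifted product over $T$ steps. Because $L$ has a bounded right inverse, submultiplicativity gives
$$\rho_q^{qT}\le\mathbb E\|\tilde P_T\|^q. \tag{5}$$

*Step 2: reduction to a Gram matrix.* Fix controllers $j_1,\dots,j_T$ and a unit vector $x$. Put
$$\vartheta_t=\theta_{j_t},\qquad v_t=\big(\beta a^{n/2}\cos((n+t)\vartheta_t)\big)_{n\ge0}.$$
Then $\|v_t\|^2=O(\kappa)$, and the input at step $t$ is
$$u_t=a^{t-1}\langle v_t,x\rangle+O\Big(\kappa\sum_{l<t}|u_l|\Big).$$
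Since $\kappa T\to0$, we get $u_t=O(\sqrt\kappa)$, and then $u_t^2=\langle v_t,x\rangle^2+O(\kappa^2T)$. Also $\|\tilde P_Tx\|^2\le a^T+\sum_tu_t^2$. If $W$ is the Gram matrix of $v_1,\dots,v_T$, it follows that
$$\|\tilde P_T\|^2\le1-\kappa T+\|W\|+O(\kappa^2T^2). \tag{6}$$

*Step 3: the Gram matrix.* Summing geometric series gives
$$W_{tl}=\frac{\beta^2}{2}\operatorname{Re}\left[\frac{e^{\mathbf i(t\vartheta_t-l\vartheta_l)}}{1-ae^{\mathbf i(\vartheta_t-\vartheta_l)}}+\frac{e^{\mathbf i(t\vartheta_t+l\vartheta_l)}}{1-ae^{\mathbf i(\vartheta_t+\vartheta_l)}}\right].$$
We use $|1-ae^{\mathbf i\psi}|\ge c|\psi|$ for $|\psi|\le\pi$.

- The second term contributes $O(\kappa^2T)$.
- If $j_t\ne j_l$, the first term contributes $O(\kappa T^{-4})$.
- If $j_t=j_l$, the first term contributes $2\kappa\cos((t-l)\pi/T)+O(\kappa T^{-4})$.

Therefore $\|W\|\le2\kappa\|W^\circ\|+O(\kappa T^{-3})$, where $W^\circ_{tl}=\mathbf 1\{j_t=j_l\}\cos((t-l)\pi/T)$.

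The matrix $W^\circ$ has one block for each controller used. Let $J$ be the set of times at which that controller is used, and let $e_t=(\cos(t\pi/T),\sin(t\pi/T))^\top$. The block has norm $\|\sum_{t\in J}e_te_t^\top\|$.

We have $\sum_{t=1}^Te_te_t^\top=\frac T2I$. For $t\ne l$,
$$e_te_t^\top+e_le_l^\top\succeq(1-\cos(\pi/T))I\succeq4T^{-2}I .$$
Thus $\|W^\circ\|\le T/2$ always. On the event $\mathcal E$ that no controller is used $T-1$ or more times, $\|W^\circ\|\le T/2-4/T^2$.

*Step 4: averaging.* By (6),
$$\|\tilde P_T\|^2\le1+O(\kappa T^{-3})-8\kappa T^{-2}\mathbf 1_{\mathcal E}.$$
Also $q\kappa=T^4$, $\mathbb P(\mathcal E^c)\le TM^{2-T}$ and $M\le e^T$. Hence
$$\mathbb E\|\tilde P_T\|^q\le e^{O(T)}\big(e^{-4T^2}+TM^{2-T}\big)\le(C/M)^T .$$
By (5), $G(1,q)\ge M/C$. ∎

### C.4 Proof of Corollary 5.2

Let $\ell=\ln(1/\delta)$. If $e^{\delta q}<Cq$, then $\delta q\le\ell+O(\ln\ell)$. Conversely, take $q=(\ell-13\ln\ell)/\delta$. Then $e^{\delta q}=1/(\delta\ell^{13})$, while Theorem 5.1 gives $G(1,q)\ge c/(\delta\ell^{12})$. This proves the asymptotic formula.

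Now let $r\ge3$. Since $G(1,1)\le3$, no mixture is $1$-stable, so a $q$-stable mixture has $q<1$. Theorem 4.1(a) then forces $r^q<3$. The lower bound follows from $G\ge1.17>e^{0.15}$. ∎

## D. Proof of Theorem 6.1

We may assume $B\ne0$. The matrix $\sum_{n\ge0}\mathbb EP_n^\top P_n$ is finite and positive definite. Change coordinates so that it becomes $I$. Then $\mathbb EA_i^\top A_i\prec I$. With $\bar A=\mathbb EA_i$ and $N_i=A_i-\bar A$, this reads
$$\mathbb EN_i^\top N_i\prec I-\bar A^\top\bar A .$$
In particular, $\|\bar A\|<1$.

Let the columns of $Q$ be an orthonormal basis of the range of $B$, and let $m'\le m$ be their number. Define
$$H_i(w)=\sum_{t\ge0}w^{t+1}Q^\top N_i\bar A^tQ,\qquad\sigma_i=\sum_{t\ge0}\|Q^\top N_i\bar A^tQ\|_F^2 .$$
Telescoping gives
$$\mathbb E\sigma_i<\sum_{t\ge0}\big(\|\bar A^tQ\|_F^2-\|\bar A^{t+1}Q\|_F^2\big)=m'. \tag{7}$$
Since $N_i=QQ^\top N_i$, for $|w|\le1$ we have
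$$\det(I-wA_i)=\det(I-w\bar A)\det(I-H_i(w)). \tag{8}$$

**Part (a).** Suppose $A_i$ has an eigenvalue $\lambda$ with $|\lambda|>1$. By (8), $H_i(1/\lambda)$ has eigenvalue one. Cauchy–Schwarz gives $1\le\sigma_i/(|\lambda|^2-1)$. So $\rho(A_i)^2\le1+\sigma_i$ in all cases, and (7) gives the inequality. The bound $G(m,2)\ge m$ is Theorem 4.1(a).

**Part (b).** Apply Jensen's formula to (8). Then use the arithmetic–geometric mean inequality, concavity of the logarithm and Parseval's identity:
$$h(A_i)=\operatorname*{avg}_{|w|=1}\log_2|\det(I-H_i)|\le\frac{m'}2\log_2\operatorname*{avg}_{|w|=1}\frac{\|I-H_i\|_F^2}{m'}=\frac{m'}2\log_2\Big(1+\frac{\sigma_i}{m'}\Big).$$
Concavity and (7) give $\mathbb Eh(A_i)<m'/2$.

For sharpness it suffices to treat $m=1$. Taking $m$ diagonal copies of each closed loop multiplies its entropy by $m$ and preserves $\rho_2$.

Identify a real polynomial $g(w)=\sum_{l=1}^dg_lw^l$ with the controller $y_t=\sum_lg_ly_{t-l}$. Its closed loop $A_g$ satisfies $\det(I-wA_g)=1-g(w)$. Write $\|g\|^2=\sum_lg_l^2$.

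Fix $1<R<\sqrt2$, and choose $n$ so that $\alpha=(\sum_{l=1}^nR^{-2l})^{-1}<1$. The polynomial $g(w)=\alpha\sum_{l=1}^n(w/R)^l$ has $g(1/R)=1$ and $\|g\|^2=\alpha$. For $1\le i\le N$ put
$$g^{(i)}(w)=g\big(w^{(n+1)^i}\big).$$
Then $1-g^{(i)}$ vanishes at all the $(n+1)^i$-th roots of $1/R$. So controller $i$ has entropy at least $\log_2R$.

The $g^{(i)}$ have disjoint supports, so their average $\bar g$ has $\|\bar g\|^2=\alpha/N$. Let $d=(n+1)^{N+1}$ and $0<\eta<1$. Add the two controllers
$$g^\pm=-\tfrac{1-\eta}{\eta}\,\bar g\pm2w^d .$$
Their closed loops have determinant of modulus $2$, so their entropy is at least one.

Give each $g^{(i)}$ probability $(1-\eta)/N$ and each $g^\pm$ probability $\eta/2$. The random polynomial has mean zero. Its expected squared norm is
$$\sigma=(1-\eta)\alpha+\frac{(1-\eta)^2\alpha}{\eta N}+4\eta .$$
This is below one if we choose $\eta$ small and then $N$ large.

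The outputs $y_t$, $t\ge1$, are martingale differences and hence orthogonal. So $\mathbb Ey_t^2\le\sigma\max_{1\le l\le d}\mathbb Ey_{t-l}^2$ for $t>d$, and the mixture is $2$-stable. Letting $R\uparrow\sqrt2$ proves sharpness.

**Part (c).** Assume $r>1$, so that $\pi_1\pi_2>0$. Since $\mathbb EH_i=0$, we can write $H_1=\pi_2H$ and $H_2=-\pi_1H$ for a scalar series $H$. Let $\|H\|^2$ be the sum of its squared coefficients. Then (7) says $\pi_1\pi_2\|H\|^2<1$.

By (8), there are points $|w_1|,|w_2|\le1/r$ with $H(w_1)=1/\pi_2$ and $H(w_2)=-1/\pi_1$. Therefore
$$(\pi_1\pi_2)^{-2}=|H(w_1)-H(w_2)|^2\le\|H\|^2\sum_{l\ge1}|w_1^l-w_2^l|^2 .$$
The last sum is subharmonic in each variable, so its maximum occurs when $|w_1|=|w_2|=1/r$. There, with $\zeta=w_1\overline{w_2}$, it equals
$$\frac2{r^2-1}-2\operatorname{Re}\frac{\zeta}{1-\zeta}\le\frac2{r^2-1}+\frac2{r^2+1}=\frac4{r^2-r^{-2}} .$$
Thus $r^2-r^{-2}<4\pi_1\pi_2\le1$, which gives $r^2<(1+\sqrt5)/2$. Section 2.2 proves sharpness. ∎

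## E. Discussion

For linear plants, the number of inputs limits the instability that mixing can remove. Adding states or controllers cannot overcome this limit. Beyond it, a mixture may still be almost surely stable, but its stationary state under Gaussian noise has an infinite $q$-th moment.

Three gaps remain. Theorem 5.1 leaves a polylogarithmic factor. For fixed $m\ge2$, the exact exponent of $q$ is undetermined, and Theorem 4.1(c) places it between $m-2$ and $m+5$. Finally, the constructions for Theorems 5.1 and 6.1(b) use a growing state dimension, so a fixed low-dimensional plant may obey stricter limits.
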